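\documentclass[a4paper]{scrartcl}
\setkomafont{disposition}{\normalfont}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ochi}{\overline{\chi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{When Can Topology Tell Two Distributions Apart in the Thermodynamic Limit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the \v{C}ech filtrations of $n$ independent points drawn from each of two densities on $\R^d$, at radii of order $n^{-1/d}$.
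Their expected Euler characteristic curves are known to have the same limit exactly when the densities have the same excess mass transform.
We prove that for regular densities, in dimension $d\le3$ and below the percolation threshold, this condition makes the laws of the entire filtrations merge in total variation.
Asymptotically, no test based on persistence diagrams, or on any other function of the filtration, then does better than guessing.
The statement fails in every dimension $d\ge4$, and it fails above the percolation threshold.
We also determine, in all dimensions, the bounded densities against which the Euler characteristic test of a smooth null hypothesis is consistent.
For the standard normal distribution, these are all densities other than its translates if and only if $d\ge5$.
\end{abstract}

\section{Introduction}
Topological data analysis describes a point cloud $X\subset\R^d$ by its \emph{\v{C}ech filtration}.
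This is the increasing family of complexes $\mathcal C_r(X)$ whose simplices are the subsets of $X$ that fit into a closed ball of radius $r$.
Persistence diagrams, Betti curves and the Euler characteristic curve (ECC) are all computed from it.
We take $X=X_n$ to be an i.i.d.\ sample of size $n$ and work in the \emph{thermodynamic regime}: the parameter $\Lambda=n\omega_dr^d$ ranges over a fixed interval $[0,T]$, where $\omega_d$ is the volume of the unit ball.

Which distributions can be told apart from this filtration?
Vishwanath et al.\ \cite{VFKS} showed that the limits of Betti numbers depend on the density $f$ only through its excess mass transform $\hat f$, which encodes the volumes of its superlevel sets.
Fleckenstein and Hellmer \cite{FH} proved that, conversely, the limit $\ochi_F$ of the normalized expected ECC determines $\hat f$.
They were motivated by the problem of finding the alternatives against which the ECC test of D{\l}otko et al.\ \cite{DHST} has power.

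These theorems concern the leading terms of particular statistics.
They leave open whether a test could exploit lower order terms, rare events, or a different statistic altogether.
Our main result excludes all of this in low dimensions.
Below, $\Lambda_c$ is the threshold of continuum percolation, and \emph{regular} is a smoothness condition satisfied by normal and Student densities, among others (Definition~\ref{def:regular}).

\begin{theorem}\label{thm:main}
Let $d\le3$, let $F,G$ be distributions on $\R^d$ with regular densities $f,g$, and let $0<T<\Lambda_c/\|f\|_\infty$.
Then these four conditions are equivalent:
\begin{enumerate}[i)]
\item $\hat f=\hat g$,
\item $\ochi_F=\ochi_G$,
\item the total variation distance between the laws under $F$ and $G$ of the ECC on $[0,T]$ tends to $0$ as $n\to\infty$,
\item the total variation distance between the laws under $F$ and $G$ of the whole \v{C}ech filtration on $[0,T]$, taken up to isomorphism, tends to $0$ as $n\to\infty$.
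\end{enumerate}
If they fail, both distances tend to $1$.
\end{theorem}

The equivalence of i) and ii) is due to \cite{VFKS,FH}.
The main new implication is i)$\Rightarrow$iv), which is Theorem~\ref{thm:tv} below.
It says that whenever the mean of the simplest topological summary is blind, so is every other summary.
Both thresholds are sharp.
The implication fails for every $d\ge4$ (Corollary~\ref{cor:lower}), and for $d=2,3$ there is a pair of densities for which it fails at every $T>\Lambda_c/\|f\|_\infty$ (end of Section~\ref{sec:tv}).

Our second result answers the question about power in every dimension and for every $T$.
We expand the expected ECC in powers of $r^2$, with coefficients $\ochi_{F,0}=\ochi_F,\ochi_{F,1},\dots$
For a smooth null, Theorem~\ref{thm:power} shows that the test detects exactly two things: a change in some $\ochi_{F,j}$ with $j<d/4$, and an alternative which has fewer than $d/4$ derivatives in a precise sense.
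The excess mass is thus the first of a sequence of invariants, and one more becomes visible every four dimensions.
From dimension five on, the test recognizes a radially decreasing density up to translation among all bounded densities (Corollary~\ref{cor:radial}).

We now describe the closest earlier work.
Laws of large numbers in the thermodynamic regime appear in \cite{BM,GTT}, and central limit theorems for the ECC in \cite{TO,KRP}.
Total variation has been studied for random geometric graphs whose dimension grows with $n$, which are compared with Erd\H{o}s--R\'enyi graphs \cite{BDER,LMSY}.
Here the dimension is fixed, both models are geometric, and all edge lengths are observed exactly.
Gorski \cite{Gor} recovers the first homology of a manifold from a supercritical geometric graph and suggests that this is impossible in the subcritical phase.
Theorem~\ref{thm:main} gives such an impossibility result for supports of Euclidean densities.

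Expansions in powers of $n^{-2/d}$, with a threshold at $d=4$, are known for nearest neighbour entropy estimators \cite{DF,BSY}.
Second order terms of small subgraph counts are computed in \cite{HNS}, and dimension thresholds for graph-based tests under local alternatives in \cite{Bh}.
Our treatment of the edge count follows the autocorrelation argument of \cite{GN}.
In the proof of Theorem~\ref{thm:tv}, we borrow the use of shielded regions from the local limit theorems of Penrose and Peres \cite{PP}, and one step resembles cluster swapping \cite{Sh}.

\section{Background}
All densities are bounded.
We put $r_n(\Lambda)=(\Lambda/n\omega_d)^{1/d}$ and $\chi_n(\Lambda)=\chi(\mathcal C_{r_n(\Lambda)}(X_n))$, so that $\ochi_F=\lim n^{-1}\E_F\chi_n$.
The positive constants $c,C$ may depend on the densities, on $d$ and $T$, and on the order of an expansion.
We write $\mathcal F$ for the unitary Fourier transform and $H^m$ for the $L^2$ Sobolev space of order $m$.

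\begin{definition}
The \emph{excess mass} of $f$ and, if $f\in H^1$, its \emph{excess energy} are
\[
\hat f(t)=\int_{\{f\ge t\}}f\dd z,\qquad \check f(t)=\int_{\{f\ge t\}}|\nabla f|^2\dd z\qquad(t\ge0).
\]
For an integer $m\ge0$, the \emph{modulus of order $m$} of $f$ is
\[
\eta^f_m(r)=\int|\mathcal Ff(\xi)|^2\,w_m(r|\xi|)\dd\xi,\qquad w_m(u)=\min(u^{2m},u^{2m+2}).
\]
\end{definition}

Note that $\hat f=\hat g$ holds exactly when $f(Z)$ and $g(Z')$ have the same law for $Z\sim F$ and $Z'\sim G$.
The modulus is increasing and satisfies $\eta^f_m(2r)\le4^{m+1}\eta^f_m(r)$.
It is finite if and only if $f\in H^m$, in which case it is $o(r^{2m})$ as $r\to0$.
By monotone convergence, $r^{-2m-2}\eta^f_m(r)$ stays bounded if $f\in H^{m+1}$ and tends to infinity otherwise.

\begin{definition}\label{def:regular}
A bounded $C^2$ density $f$ is \emph{regular} if there is a measurable function $\kappa_f\colon\{f>0\}\to[1,\infty[$ such that
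\[
|\nabla f(y)|\le\kappa_f(z)f(z)\quad\text{and}\quad\|\nabla^2f(y)\|\le\kappa_f(z)^2f(z)\qquad\text{for }|y-z|\le1/\kappa_f(z),
\]
and $\int_{\{f>0\}}\bigl(\kappa_f^8+|z\cdot\nabla\log f|^4\bigr)f\dd z<\infty$.
\end{definition}

Finite mixtures of normal densities are regular with $\kappa_f=C(1+|z|)$, and Student densities with $\kappa_f=C$.
So are the bumps $c\exp(-1/(1-P))\mathbf 1_{\{P<1\}}$, where $P$ is a polynomial with $\{P\le1\}$ compact; here $\kappa_f=C(1-P)^{-2}$.

We need some facts about a Poisson process $\omega$ with integrable intensity $\lambda$; see \cite[Chapters 4, 18 and 19]{LP}.
The \emph{Mecke formula} states that, for $h\ge0$,
\[
\E\sum_{\xi\subseteq\omega}h(\xi,\omega\setminus\xi)=\sum_{k\ge0}\frac1{k!}\int\E\,h(\{y_1,\dots,y_k\},\omega)\,\lambda^{\otimes k}(y)\dd y.
\]
For a bounded functional $\Phi$, let $D_y\Phi(\omega)=\Phi(\omega\cup\{y\})-\Phi(\omega)$ and $u_k(y)=\E_\lambda D_{y_1}\cdots D_{y_k}\Phi$.
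If $\lambda+\delta$ is another integrable intensity, then
\begin{equation}\label{eq:poisson}
\E_{\lambda+\delta}\Phi=\sum_{k\ge0}\frac1{k!}\int u_k\,\delta^{\otimes k},\qquad
\Var_\lambda\Phi=\sum_{k\ge1}\frac1{k!}\int u_k^2\,\lambda^{\otimes k}.
\end{equation}

The \emph{components} of a point set are those of the graph which joins points at distance at most $1$.
We use the standard Markov property: once some components of $\omega$ have been explored, the unexplored points form a Poisson process on the unexplored positions at distance more than $1$ from them.
Let $\lambda_c$ be the critical intensity for percolation of this graph, with $\lambda_c=\infty$ if $d=1$, and let $\Lambda_c=2^{-d}\omega_d\lambda_c$.
For each $\lambda_*<\lambda_c$ there are $c,C$ such that, whenever $\lambda\le\lambda_*$,
\begin{equation}\label{eq:tail}
\Pp(\text{the component of $x$ in $\omega\cup\{x\}$ has more than $k$ points})\le Ce^{-ck}.
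\end{equation}
For constant intensity this is in \cite[Section 10.1]{Pen} (it is elementary if $d=1$), and the general case follows by monotonicity.

\section{An Expansion Formula}
The limit $\ochi_F$ treats the density as constant across each simplex.
The linear variation of $f$ should have no effect on average, because a simplex and its point reflection are equally likely.
We therefore expect a first correction of size $nr^2\asymp n^{1-2/d}$.
Random fluctuations have size $n^{1/2}$, which suggests that dimension four is critical.
The next theorem makes this precise, and its lower bound will allow us to treat rough densities.

\begin{theorem}\label{thm:expansion}
Let $f\in H^m$ be a bounded density.
There are entire functions $\ochi_{F,0}=\ochi_F,\ochi_{F,1},\dots,\ochi_{F,m}$ such that, uniformly for $0\le\Lambda\le T$ and with $r=r_n(\Lambda)$,
\[
\E_F\chi_n(\Lambda)=n\sum_{j=0}^mr^{2j}\,\ochi_{F,j}(\Lambda)+n\rho_n(\Lambda)+O(1),\qquad|\rho_n(\Lambda)|\le C\eta^f_m(r).
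\]
There is $\Lambda_0>0$ such that also $|\rho_n(\Lambda)|\ge c\Lambda\,\eta^f_m(r)$ for $\Lambda\le\Lambda_0$.
The functions $\ochi_{F,0}$ and $\hat f$ determine each other.
If $m\ge1$, so do $\ochi_{F,1}$ and $\check f$.
\end{theorem}

The proof rests on the correlation functions
\[
A_f(x_1,\dots,x_k)=\int_{O(d)}\int_{\R^d}\prod_{i=1}^kf(z+Qx_i)\dd z\dd Q,
\]
where $\mathrm dQ$ is the Haar probability measure.

\begin{lemma}\label{lem:corr}
Let $f\in H^m$ be a bounded density.
For each $k\ge2$ there are homogeneous polynomials $A_f^{(j)}$ of degree $2j$, $0\le j\le m$, such that for all $|x_i|\le2$ and $0<r\le1$,
\[
|A^{(j)}_f(x)|\le C^k,\qquad\Bigl|A_f(rx)-\sum_{j=0}^mr^{2j}A_f^{(j)}(x)\Bigr|\le C^k\eta^f_m(r).
\]
Moreover $A_f^{(0)}=\int f^k$ and, if $m\ge1$, $A_f^{(1)}(x)=-\frac1{2d}\sum_{a<b}|x_a-x_b|^2\int f^{k-2}|\nabla f|^2$.
\end{lemma}

\begin{proof}
First let $m=0$.
The polynomial $\frac1k\sum_it_i^k-\prod_it_i$ vanishes on the diagonal together with its gradient.
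On $[0,\|f\|_\infty]^k$ its absolute value is therefore at most $C^k\sum_i|t_i-t_1|^2$.
Substitute $t_i=f(z+rQx_i)$, integrate, and use $\|f(\cdot+h)-f\|_2^2\le4\eta^f_0(|h|)$.

Now let $m\ge1$.
Fix a smooth radial function $\psi$ with $\mathbf 1_{B_1}\le\psi\le\mathbf 1_{B_2}$.
Let $f_t$ have Fourier transform $\psi(\cdot/t)\mathcal Ff$, and put $\theta(t)=\int_{|\xi|>t}|\mathcal Ff|^2$.
The $f_t$ are bounded in $L^2\cap L^\infty$ and converge to $f$ in $H^m$.
Hence $A_f=A_{f_1}+\sum_tG_t$, where $G_t=A_{f_{2t}}-A_{f_t}$ and $t=1,2,4,\dots$
We claim that
\begin{equation}\label{eq:block}
\|G_t\|_\infty\le C^k\theta(t/2k).
\end{equation}
Indeed, $G_t$ telescopes into $k$ integrals of products, each with one factor $f_{2t}-f_t$ and $k-1$ factors $f_t$ or $f_{2t}$.
The first factor has spectrum in $\{|\xi|\ge t\}$ and $L^2$ norm at most $\theta(t)^{1/2}$.
If all other factors are replaced by $f_{t/2k}$, their product has spectrum in $\{|\xi|<t\}$ and the integral vanishes.
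Each replacement changes one factor by at most $\theta(t/2k)^{1/2}$ in $L^2$, which proves \eqref{eq:block}.

The function $s\mapsto G_t(sx)$ is even and has spectrum in $[-8kt,8kt]$.
By Bernstein's inequality, its $i$-th derivative is bounded by $(8kt)^i\|G_t\|_\infty$.
Its Taylor remainder after degree $2m$, at $s=r$, is thus at most $C^k\theta(t/2k)w_m(tr)$.
Since $w_m(u/2)\le w_m(u)/4$,
\[
\sum_t\theta(t/2k)w_m(tr)=\int|\mathcal Ff|^2\sum_{t<2k|\xi|}w_m(tr)\dd\xi\le2(2k)^{2m+2}\eta^f_m(r).
\]
In the same way $\sum_tt^{2j}\theta(t/2k)\le C^k$ for $j\le m$.
The Taylor terms of degree $2j$ of $A_{f_1}$ and of the $G_t$ can therefore be summed, and we call the sum $A^{(j)}_f$.
The remainder for $A_{f_1}$ is at most $C^kr^{2m+2}\le C^k\eta^f_m(r)/\eta^f_m(1)$.

It suffices to check the formula for $A^{(1)}$ on $f_t$ and let $t\to\infty$.
At the origin, the Hessian of $x\mapsto\int\prod_af_t(z+x_a)\dd z$ has off-diagonal blocks $W=\int f_t^{k-2}\nabla f_t\otimes\nabla f_t$.
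By translation invariance, its diagonal blocks are $-(k-1)W$.
The quadratic term is thus $-\frac12\sum_{a<b}(x_a-x_b)^\top W(x_a-x_b)$, and we average it over $O(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Let $K_k$ be the set of $y\in(\R^d)^{k-1}$ such that $0,y_1,\dots,y_{k-1}$ fit into a closed unit ball.
It is $O(d)$-invariant, has nonempty interior and lies in $B_2^{k-1}$, and $K_2=B_2$.
Counting simplices gives
\begin{equation}\label{eq:mean}
\E_F\chi(\mathcal C_r(X_n))=n+\sum_{k\ge2}(-1)^{k-1}\binom nkr^{d(k-1)}\int_{K_k}A_f(0,ry)\dd y.
\end{equation}
Replacing $\binom nk$ by $n^k/k!$ changes this by $O(1)$, since $0\le1-k!\binom nkn^{-k}\le k^2/n$.
Lemma~\ref{lem:corr} now gives the expansion and the upper bound, with
\[
\ochi_{F,j}(\Lambda)=\mathbf 1_{\{j=0\}}+\sum_{k\ge2}\frac{(-\Lambda/\omega_d)^{k-1}}{k!}\int_{K_k}A_f^{(j)}(0,y)\dd y.
\]

For the lower bound, the terms $k\ge3$ contribute at most $C\Lambda^2\eta^f_m(r)$ to $|\rho_n(\Lambda)|$.
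By Plancherel's theorem, the term $k=2$ has absolute value $\frac\Lambda{2\omega_d}\int|\mathcal Ff(\xi)|^2h(r\xi)\dd\xi$, where
\[
h(\xi)=\int_{B_2}(-1)^{m+1}\Bigl(\cos(\xi\cdot y)-\sum_{j=0}^m\frac{(-1)^j(\xi\cdot y)^{2j}}{(2j)!}\Bigr)\dd y.
\]
The integrand is nonnegative, and $h(\xi)>0$ for $\xi\ne0$.
Moreover $h$ is asymptotic to a positive multiple of $|\xi|^{2m+2}$ at zero and of $|\xi|^{2m}$ at infinity.
Hence $h(\xi)\ge cw_m(|\xi|)$, and the term $k=2$ dominates for small $\Lambda$.

Finally, the Taylor coefficients of $\ochi_{F,0}$ and $\ochi_{F,1}$ are nonzero universal multiples of $\int f^k$ and of $\int f^{k-2}|\nabla f|^2$.
These are the moments of the compactly supported measures with tail functions $\hat f$ and $\check f$, so they determine these measures.
\end{proof}

\section{Power of the Euler Characteristic Test}
The test of \cite{DHST} for the null distribution $F$ uses the statistic
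\[
\Delta_n=n^{-1/2}\sup_{0\le\Lambda\le T}|\chi_n(\Lambda)-\E_F\chi_n(\Lambda)|.
\]
At level $\alpha$, it rejects when $\Delta_n$ exceeds its $(1-\alpha)$-quantile under $F$.
We call it \emph{consistent against $G$} if, at every level $\alpha\in\,]0,1[$, the probability of rejection under $G$ tends to $1$.

\begin{theorem}\label{thm:power}
Let $d\ge1$ and $T>0$, and let $m$ be the largest integer smaller than $d/4$.
Let $f\in H^{m+1}$ and $g$ be bounded densities.
The test fails to be consistent against $G$ if and only if both of the following hold:
\begin{enumerate}[a)]
\item $\liminf_{r\to0}r^{-d/2}\eta^g_m(r)<\infty$,
\item $\ochi_{G,j}=\ochi_{F,j}$ for $0\le j\le m$.
\end{enumerate}
\end{theorem}

Condition a) holds for every $g\in H^{d/4}$.
It implies $g\in H^m$, so that b) makes sense.
To prove the theorem, we first control the fluctuations.

\begin{lemma}\label{lem:fluct}
For every bounded density, $\Var\chi_n(\Lambda)=O(n)$ and $\E\sup_{\Lambda\le T}|\chi_n-\E\chi_n|=O(\sqrt n)$.
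For each sufficiently small $\Lambda>0$, the variable $n^{-1/2}(\chi_n(\Lambda)-\E\chi_n(\Lambda))$ has a nondegenerate normal limit.
\end{lemma}

\begin{proof}
A vertex of degree $k$ lies in at most $2^k$ simplices, and degrees have bounded exponential moments.
The Efron--Stein inequality gives the variance bound.

Let $\chi^{(l)}$ be the ECC, at the radii $r_n(\Lambda)$, of the first $l$ points of an i.i.d.\ sequence.
Let $N$ be an independent Poisson variable with mean $n$.
The same count of simplices gives $\E\sup|\chi^{(N)}-\chi^{(n)}|=O(\sqrt n)$, so it suffices to bound the supremum for $\chi^{(N)}$.
Tile $\R^d$ by cubes $Q$ of side $2r_n(T)$.
Let $W_Q(\Lambda)$ count the simplices of even dimension whose lexicographically first vertex lies in $Q$; odd dimensions are treated alike.
The $W_Q$ are nonnegative and increasing, $\sum_Q\E W_Q(T)^2=O(n)$, and the cubes fall into $3^d$ classes within each of which the $W_Q$ are independent.
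Within one class, put $v=\sum_QW_Q^2$.
Then
\[
\sum_Q(W_Q(\Lambda)-W_Q(\Lambda'))^2\le|v(\Lambda)-v(\Lambda')|,
\]
so the curve $(W_Q(\Lambda))_Q$ is covered by $1+v(T)/u^2$ Euclidean balls of radius $u$.
Symmetrization and Dudley's entropy bound \cite[Sections 2.2 and 2.3]{VW} yield
$\E\sup|\sum_Q(W_Q-\E W_Q)|\le C\,\E\sqrt{v(T)}=O(\sqrt n)$.

Now fix $\Lambda$.
Thomas and Owada \cite[Proposition 3.1, Theorem 3.3 and Remark 3.4]{TO} prove that $n^{-1/2}(\chi^{(N)}-\E\chi^{(N)})$ is asymptotically normal, with variance $\sigma^2=\lim n^{-1}\Var\chi^{(N)}$ given by a power series in $\Lambda$.
Its first terms come from vertices and edges, and read $\sigma^2=1-3\beta\Lambda+O(\Lambda^2)$ with $\beta=2^{d-1}\int f^2$.

For $l-n=O(\sqrt n)$, formula \eqref{eq:mean} shows that $\chi^{(l)}-\chi^{(n)}$ has mean $\mu(l-n)+o(\sqrt n)$, where $\mu=(\Lambda\ochi_F)'=1-2\beta\Lambda+O(\Lambda^2)$.
Its variance is $O(\sqrt n)$, because only overlapping pairs of simplices through the $|l-n|$ extra points contribute.
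Hence $\chi^{(N)}=\chi^{(n)}+\mu(N-n)+o_P(\sqrt n)$, and the first two summands are independent.
Dividing characteristic functions shows that $n^{-1/2}\chi^{(n)}$, suitably centred, is asymptotically normal with variance $\sigma^2-\mu^2=\beta\Lambda+O(\Lambda^2)$.
By the variance bound we may centre at the mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $b_n=n^{-1/2}\sup_{\Lambda\le T}|\E_G\chi_n-\E_F\chi_n|$.
By Lemma~\ref{lem:fluct}, the critical values at each level are bounded, and $\Delta_n=b_n+O_P(1)$ under $G$.
The normal limit shows that the critical values eventually exceed any given constant if the level is small enough.
So the test is consistent if and only if $b_n\to\infty$.

If a) and b) hold, Theorem~\ref{thm:expansion} gives $b_n\le C\sqrt n\,(\eta^f_m+\eta^g_m)(n^{-1/d})+o(1)$.
This is bounded along a subsequence, because $\eta^f_m(r)=O(r^{2m+2})$ and $2m+2\ge d/2$.

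Conversely, let $b_n$ be bounded along a subsequence, and let $l\le m$ be maximal with $g\in H^l$.
Apply Theorem~\ref{thm:expansion} at order $l$.
If the coefficients first differed at some $j\le l$, then they would differ on $[0,T]$, being entire, and $b_n\ge cn^{1/2-2j/d}\to\infty$.
So they agree up to order $l$.
The lower bound on the remainder, at a small fixed $\Lambda$, now gives
\[
\eta^g_l(r)\le C\eta^f_l(r)+Cr^{d/2}\le C(r^{2l+2}+r^{d/2})
\]
along a sequence $r\to0$.
If $l<m$, then $2l+2<d/2$ and this forces $g\in H^{l+1}$, a contradiction.
Hence $l=m$, and both conditions hold.
\end{proof}

In particular, for $g\in H^2$ the test sees exactly the excess mass if $d\le4$, and exactly the excess mass and the excess energy if $5\le d\le8$.
These two functions can already characterize a distribution.

\begin{corollary}\label{cor:radial}
Let $f$ be as in Theorem~\ref{thm:power}.
Suppose that $f$ is a nonincreasing function of $|z|$, with $\nabla f\ne0$ almost everywhere on $\{0<f<\|f\|_\infty\}$.
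The test is consistent against every bounded density that is not a translate of $f$ if and only if $d\ge5$.
\end{corollary}

\begin{proof}
Let $d\ge5$ and suppose that the test is not consistent against $G$.
Then $g\in H^1$, $\hat g=\hat f$ and $\check g=\check f$.
So $f$ is the symmetric decreasing rearrangement $g^*$ of $g$, and $\|\nabla g\|_2=\|\nabla g^*\|_2$.
The theorem of Brothers and Ziemer states that this equality makes $g$ a translate of $g^*$, provided $\nabla g^*\ne0$ almost everywhere on $\{0<g^*<\|g\|_\infty\}$; see \cite{BZ}, and \cite[Theorem 1]{BF} for unbounded supports.

For $d\le4$, let $g(z)=f(2z_1,z_2,\dots,z_d)$ if $z_1<0$ and $g(z)=f(2z_1/3,z_2,\dots,z_d)$ otherwise.
Then $g\in H^1$ and $\hat g=\hat f$, but $g$ is not a translate of $f$.
\end{proof}

\begin{example}
Let $f$ be a normal density with inverse covariance matrix $P$.
Writing $\bar x$ for the mean of the $x_i$, we have
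\[
\int\prod_if(z+x_i)\dd z=\exp\Bigl(-\frac12\sum_i(x_i-\bar x)^\top P(x_i-\bar x)\Bigr)\int f^k.
\]
The excess mass is equivalent to $\det P$.
The quotient $A^{(j)}_f/\int f^k$ is a conjugation invariant polynomial of degree $j$ in $P$, hence a polynomial in $\tr P,\dots,\tr P^j$.
For $k=2$ it is a nonzero multiple of $|x_1-x_2|^{2j}\,\E(Y^\top PY)^j$ with $Y$ standard normal, and the cumulants of $Y^\top PY$ are $2^{i-1}(i-1)!\tr P^i$.
So the test separates two normal distributions if and only if they differ in $\det P$ or in some $\tr P^j$ with $1\le j<d/4$.
In particular, each new coefficient carries new information.
\end{example}

The expansion also gives the negative statements announced in the introduction.

\begin{corollary}\label{cor:lower}
Let $v_n$ be the total variation distance between the laws of the ECC on $[0,T]$ under $F$ and $G$.
If $\hat f\ne\hat g$, then $v_n\to1$.
If $f,g\in H^1$ and $\check f\ne\check g$, then $\liminf v_n>0$ for $d=4$ and $v_n\to1$ for $d\ge5$.
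\end{corollary}

\begin{proof}
Couple the two versions of $\chi_n(\Lambda)$ so that they differ with probability at most $v_n$.
If their means differ by $a_n$, then the Cauchy--Schwarz inequality and Lemma~\ref{lem:fluct} give $a_n^2\le v_n(a_n^2+Cn)$.
By Theorem~\ref{thm:expansion}, a suitable $\Lambda$ has $|a_n|\ge cn$ in the first case and $|a_n|\ge cn^{1-2/d}$ in the second.
\end{proof}

\begin{remark}
Normal distributions with equal $\det P$ and different $\tr P$ thus violate Theorem~\ref{thm:main} in every dimension $d\ge4$.
Some regularity is needed as well.
In $\R^3$, a rearrangement $g$ of a normal density with a jump across a piece of a plane has $\eta^g_0(r)\ge cr$, so the test detects it.
\end{remark}

\section{Sufficiency of Excess Mass}\label{sec:tv}
We prove i)$\Rightarrow$iv) for an observation that is finer than the filtration.
The \emph{shape} of a component is its congruence class.
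Let $S(\zeta)$ be the multiset of the shapes of all components of a finite set $\zeta$; we write multisets additively.
With $L=1/(2r_n(T))$, the multiset $S(LX_n)$ determines the \v{C}ech filtration on $[0,T]$ up to isomorphism, and the Vietoris--Rips filtration too.

\begin{theorem}\label{thm:tv}
Let $d\le3$, let $f,g$ be regular densities with $\hat f=\hat g$, and let $T\|f\|_\infty<\Lambda_c$.
Then the total variation distance between the laws of $S(LX_n)$ under $F$ and $G$ tends to $0$.
\end{theorem}

Our plan is to place $f$ and $g$ in two separate copies of $\R^d$, and to inflate one while deflating the other.
This deformation preserves the excess mass.
It is therefore invisible if the effect of adding a point depends only on the intensity at that point, up to a small enough error.
To show this, we approximate an arbitrary test by a polynomial of logarithmic degree in the components near the added point.
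A monomial involves so few components that it misses a whole shell around that point.
The inside of the shell can then be reflected or moved elsewhere.

Let $\tau=nL^{-d}=2^dT/\omega_d$ and $\lambda_*=\tau\|f\|_\infty<\lambda_c$.
We work with Poisson processes of intensity at most $\lambda_*$ on the disjoint union $\mathbb X$ of two copies of $\R^d$, which are at infinite distance from each other.
Fix a measurable function $\Phi$ from multisets of shapes to $[-1,1]$, and write $\Phi(\zeta)$ for $\Phi(S(\zeta))$.
All estimates below hold for large $n$, uniformly in $\Phi$.
We use the parameters
\[
\ell=\lceil(\log\log n)^2\rceil,\qquad p=\lceil\log n\rceil,\qquad R=(\log n)^4,\qquad V=(\log n)^{126}.
\]
Let $\nu$ be the measure $\sum_{0\le k<\ell}\frac{\lambda_*^k}{k!}\mathrm dy_1\cdots\mathrm dy_k$, restricted to the connected sets $\{0,y_1,\dots,y_k\}$.
Its total mass satisfies $1\le|\nu|\le\exp(\lambda_*\omega_d\ell^d)=n^{o(1)}$.
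For a function $\Theta$ of multisets and a connected set $K$, put $D_K\Theta(M)=\Theta(M+S(K))-\Theta(M)$.
For a collection $U$ of connected sets, put $D_U=\prod_{K\in U}D_K$.

\begin{definition}
A function $\Theta$ with values in $[-1,1]$ is \emph{tame} if
\[
\int|D_{K_1}\cdots D_{K_j}\Theta(M)|\,\nu(\mathrm dK_1)\cdots\nu(\mathrm dK_j)\le n^{-j/3}\qquad\text{for all $M$ and }1\le j\le p.
\]
\end{definition}

\begin{lemma}\label{lem:tame}
Let $\xi_1,\xi_2,\dots$ be independent, each empty with probability $1/2$ and of law $\nu/|\nu|$ otherwise.
If $J\ge n^{0.9}$, then $\Theta(M)=\E\,\Phi(M+M_0+\sum_{i\le J}S(\xi_i))$ is tame for every multiset $M_0$.
\end{lemma}

\begin{proof}
Fix $M$ and $j$.
Consider the Hoeffding decomposition of the symmetric function $\Phi(M+M_0+\sum_{i\le J+j}S(\xi_i))$ of $J+j$ independent variables.
Let $h(\xi_1,\dots,\xi_j)$ be its component indexed by $\{1,\dots,j\}$.
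By orthogonality and symmetry, $\E h^2\le\binom{J+j}j^{-1}\le(j/J)^j$.

Conditioning on $\xi_1,\dots,\xi_j$ shows that $\Theta(M+\sum_{i\le j}S(\xi_i))$ is the sum of $h$ and of functions which each omit a variable.
The $j$-fold difference annihilates the latter.
So $D_{K_1}\cdots D_{K_j}\Theta(M)$ is the alternating sum of the $2^j$ values of $h$ on $\prod_i\{\emptyset,K_i\}$.
The integral of its absolute value is at most $(2|\nu|)^j\E|h|\le(2|\nu|)^j(p/J)^{j/2}\le n^{-j/3}$.
\end{proof}

Such variables $\xi_i$ can be found inside our processes.
Suppose that the intensity is at least $c$ on a ball of radius $cn^{1/d}$, except possibly on a set $\Omega$ made of at most two balls of radius $R$.
Pack into this ball $n^{1-o(1)}$ disjoint balls of radius $\ell+2$ which avoid $\Omega$.
For each of them, let $\mu$ be the law of $\xi_1$ translated by a uniform point of the concentric unit ball.
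With respect to $\sum_k\frac1{k!}\mathrm dy_1\cdots\mathrm dy_k$, the density of $\mu$ is at most $C^\ell$.
On sets of at most $\ell$ points, the density of the Poisson process in the ball is at least $e^{-C\ell^d}$.
Hence the law of that process is a mixture in which $\mu$ has a weight $\pi_n=n^{-o(1)}$.

We may therefore generate the process by marking each ball independently with probability $\pi_n$, filling the marked balls according to $\mu$, and filling the others according to the residual law.
We call the contents of the marked balls the \emph{reservoir}.
The content of each marked ball is at distance more than $1$ from all other points and from $\Omega$.
By Chernoff's bound, at least $n^{0.9}$ balls are marked with probability $1-O(n^{-4})$.
On this event, averaging over the reservoir makes $\Phi$ tame.

We next show that tame functions are close to polynomials.
Small components are controlled by tameness, and large components by their rarity.

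\begin{lemma}\label{lem:taylor}
There is a sequence $\theta_n\to0$ with the following property.
Let $\Theta$ be tame, let $\omega$ be a Poisson process of total intensity at most $V$, let $Y$ be a set of at most two points, and let $1\le q\le p$.
Then
\[
\E\Bigl|\Theta(S(\omega\cup Y))-\sum_{|U|<q}D_U\Theta(0)\Bigr|\le4(q+1)2^q\,\theta_n^{\,q-|Y|},
\]
where $U$ runs through the sets of components of $\omega\cup Y$.
For $q=p$, the bound is $O(n^{-4})$.
\end{lemma}

\begin{proof}
Let $\theta_n=CVe^{-c\ell}$, with the constants of \eqref{eq:tail}.
Then $Vn^{-1/3}\le\theta_n\to0$.
Let $N_0$ be the number of components of $\omega$ with more than $\ell$ points.
The Mecke formula and \eqref{eq:tail} give $\E N_0\le\theta_n$.
By the Mecke formula again, what remains after removing one component is a Poisson process on a smaller domain.
Induction therefore gives $\E\,N_0(N_0-1)\cdots(N_0-i+1)\le\theta_n^i$.
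Call a component of $\omega\cup Y$ \emph{small} if it has at most $\ell$ points and avoids $Y$, and \emph{large} otherwise.
The number $N$ of large components is at most $N_0+|Y|$, so
\[
\E\binom Ni\le4\theta_n^{\,i-|Y|}\qquad(i\ge0).
\]

Let $S_t(\zeta)$ be obtained from $S(\zeta)$ by keeping each component independently with probability $t$, and let $\E'$ be the average over this thinning.
Put $\zeta=\omega\cup Y$.
By Taylor's formula for the polynomial $t\mapsto\E'\Theta(S_t(\zeta))$, the difference in the lemma equals
\[
\int_0^1q(1-t)^{q-1}\sum_{|U|=q}\E'D_U\Theta\bigl(S_t(\zeta\setminus\textstyle\bigcup U)\bigr)\dd t.
\]
Fix $t$ and $j$, and consider those $U$ which consist of small components $K_1,\dots,K_j$ and a set $U'$ of $q-j$ large ones.
For any finite set $\omega'$, define
\[
h(K_1,\dots,K_j;\omega')=\sum_{U'}\E'\bigl|D_{K_1}\cdots D_{K_j}D_{U'}\Theta\bigl(S_t((\omega'\cup Y)\setminus\textstyle\bigcup U')\bigr)\bigr|,
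\]
where $U'$ runs through the sets of $q-j$ large components of $\omega'\cup Y$.
Deleting components leaves the others intact.
So these $U$ contribute at most the sum of $h(K_1,\dots,K_j;\omega\setminus\bigcup_iK_i)$ over all $j$-tuples of disjoint connected subsets of $\omega$ with at most $\ell$ points each.

Apply the Mecke formula to this sum.
In each $K_i$, bound the intensity by $\lambda_*$ at all points but one, and integrate out the position of that point.
Then expand $D_{U'}$ into $2^{q-j}$ terms and use tameness.
The expectation of the sum is at most
\[
V^j\,\E\int h(K_1,\dots,K_j;\omega)\dd\nu^{\otimes j}\le(Vn^{-1/3})^j\,2^{q-j}\,\E\binom N{q-j}\le4\cdot2^q\theta_n^{\,q-|Y|}.
\]
It remains to sum over $0\le j\le q$ and integrate over $t$.
\end{proof}

In the next two lemmas, $x$ and $x'$ lie in different copies of $\R^d$, and $\Omega$ is the union of the balls of radius $R$ around them.
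For $y\in\Omega$, let $\langle y\rangle$ be its distance from the centre of its ball, and $y^*$ its reflection in that centre.

\begin{lemma}\label{lem:swap}
Let $\omega$ be a Poisson process which has a reservoir and whose intensity is constant on $\Omega$.
Let $\sigma\colon\Omega\to\Omega$ be either $y\mapsto y^*$ or the translation exchanging the two balls.
Let $R_0\in\{0,R/4\}$, and let $Y_{\rm in},Y_{\rm out}\subset\Omega$ have at most two points in total, with $\langle y\rangle\le R_0$ on $Y_{\rm in}$ and $\langle y\rangle>R_0+R/4$ on $Y_{\rm out}$.
Then
\[
|\E\,\Phi(\omega\cup Y_{\rm in}\cup Y_{\rm out})-\E\,\Phi(\omega\cup\sigma Y_{\rm in}\cup Y_{\rm out})|\le n^{-3}.
\]
\end{lemma}

\begin{proof}
We first record a consequence of \eqref{eq:tail} and the Mecke formula.
If at most two fixed points are added to a Poisson process of intensity at most $\lambda_*$, then
\begin{equation}\label{eq:nobig}
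\Pp(\text{some component meeting $\Omega$ has more than $\log^2n$ points})\le e^{-c\log^2n}.
\end{equation}

Let $O$ be the union of the components of $\omega\cup Y_{\rm out}$ that are not contained in $\Omega$, omitting the reservoir.
Condition on $O$ and on the marks.
The remaining points of $\omega$ in $\Omega$ form a Poisson process $\omega_W$ of some constant intensity $\lambda_0$ on
\[
W=\{y\in\Omega:\dist(y,O)>1\},
\]
independent of the reservoir.
Outside an event of probability $O(n^{-4})$, at least $n^{0.9}$ balls are marked and, by \eqref{eq:nobig}, $W$ contains $\{\langle y\rangle\le R/2\}$.
Assume both, and let $Y=Y_{\rm in}\cup(Y_{\rm out}\setminus O)$.
The conditional expectation of $\Phi(\omega\cup Y_{\rm in}\cup Y_{\rm out})$ is then $\E\,\Theta(S(\omega_W\cup Y))$, where $\Theta$ is the tame function of Lemma~\ref{lem:tame} with $M_0=S(O)$.
Neither $\Theta$ nor $W$ depends on $Y_{\rm in}$.

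By Lemma~\ref{lem:taylor}, we may replace $\Theta(S(\omega_W\cup Y))$ by $\sum_{|U|<p}D_U\Theta(0)$, at a cost of $O(n^{-4})$.
At most $CR^d$ components fit into $\Omega$, so the absolute values of these terms add up to at most $(CR^d)^p=e^{O(\log n\log\log n)}$.
By \eqref{eq:nobig}, we may thus also discard all $U$ which contain a component with more than $\log^2n$ points.
For a finite set $\zeta$ with set of components $U$, put $\varphi(\zeta)=D_U\Theta(0)$ if $|U|<p$ and all components have at most $\log^2n$ points, and $\varphi(\zeta)=0$ otherwise.
By the Mecke formula, the expectation of the remaining sum is
\begin{equation}\label{eq:mecke}
\sum_{Y'\subseteq Y}\ \sum_{k<p\log^2n}\frac{\lambda_0^k}{k!}\int_{W^k}\varphi(\xi\cup Y')\,\mathbf 1_{\{\dist(\xi\cup Y',\,Y\setminus Y')>1\}}\,e^{-\lambda_0|W\cap N(\xi\cup Y')|}\dd\xi,
\end{equation}
where $N(\cdot)$ denotes the closed neighbourhood of radius $1$.

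We claim that \eqref{eq:mecke} does not change when $Y_{\rm in}$ is replaced by $\sigma Y_{\rm in}$.
Consider the shells
\[
\{y\in\Omega:R_0+4i<\langle y\rangle\le R_0+4i+4\},\qquad0\le i<\lfloor R/16\rfloor.
\]
They avoid $Y$, and there are more than $k$ of them, so some shell avoids $\xi$ as well.
Take the first such shell, and apply $\sigma$ to all points with $\langle y\rangle\le R_0+4i$.
Since $\sigma$ preserves $\langle\cdot\rangle$, the first empty shell stays the same.
The operation is therefore a measure preserving involution of $W^k$.
It sends $Y_{\rm in}$ to $\sigma Y_{\rm in}$ and fixes $Y_{\rm out}$.

The inner points move isometrically, and their neighbourhood lies in $W$.
They are at distance more than $4$ from the outer points, both before and after the move.
Hence each of the three factors of the integrand is preserved, which proves the claim and the lemma.
\end{proof}

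For an intensity $\lambda$, let $u_k$ be the kernels of $\Phi$ in \eqref{eq:poisson}, and define $H\ge0$ by
\[
H(x)^2=\sum_{j\ge0}\frac1{(j+1)!}\int_{\mathbb X^j}u_{j+1}(x,y)^2\,\lambda^{\otimes j}(y)\dd y.
\]
Then
\begin{equation}\label{eq:bessel}
|u_1|\le H,\qquad\int H^2\lambda=\Var_\lambda\Phi\le1.
\end{equation}
The effect of adding a point at $x$ is $u_1(x)$.
We now show that it depends only on $\lambda(x)$, up to a second order error.

\begin{lemma}\label{lem:level}
Let $\lambda$ admit a reservoir, be positive on $\Omega$ and satisfy $\lambda(x)=\lambda(x')$.
Put $\delta=(\lambda-\lambda(x))\mathbf 1_\Omega$ and $\delta^+(y)=(\delta(y)+\delta(y^*))/2$, and write $\|h\|_\lambda^2=\int_\Omega h^2/\lambda$.
If $\|\delta\|_\lambda\le1$, then
\[
|u_1(x)-u_1(x')|\le C\bigl(\|\delta\|_\lambda^2+\|\delta^+\|_\lambda\bigr)(H(x)+H(x'))+n^{-2}.
\]
\end{lemma}

\begin{proof}
Write $\bar H=H(x)+H(x')$ and $v_j=u_{j+1}(x,\cdot)-u_{j+1}(x',\cdot)$.
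The norm of $v_j$ in $L^2(\lambda^{\otimes j})$ is at most $\sqrt{(j+1)!}\,\bar H$.
By \eqref{eq:poisson}, for $0\le t\le1$,
\[
\Gamma(t):=\E_{\lambda-t\delta}[D_x\Phi-D_{x'}\Phi]=\sum_{j\ge0}\frac{(-t)^j}{j!}\int v_j\,\delta^{\otimes j}.
\]
We have to bound $\Gamma(0)$.
The terms $j=0,1$ cancel in $\Gamma(0)-\Gamma(1)+\Gamma'(1)$, so the Cauchy--Schwarz inequality gives
\[
|\Gamma(0)-\Gamma(1)+\Gamma'(1)|\le\sum_{j\ge2}j\,\frac{\sqrt{(j+1)!}}{j!}\,\|\delta\|_\lambda^j\,\bar H\le C\|\delta\|_\lambda^2\,\bar H.
\]
The intensity $\lambda-\delta$ is constant on $\Omega$.
Lemma~\ref{lem:swap}, applied to the exchange of the balls, gives $|\Gamma(1)|\le n^{-3}$.

Next, $\Gamma'(1)=-\int\delta(y)v(y)\dd y$, where
\[
v(y)=\sum_{j\ge0}\frac{(-1)^j}{j!}\int v_{j+1}(y,\cdot)\,\delta^{\otimes j}=\E_{\lambda-\delta}[\Phi(\omega\cup\{x,y\})-\Phi(\omega\cup\{x',y\})]-\Gamma(1).
\]
We have $|v(y)-v(y^*)|\le2n^{-3}$ on $\Omega$.
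For $\langle y\rangle\le R/4$, this follows from Lemma~\ref{lem:swap} with the reflection and $R_0=R/4$.
For $\langle y\rangle>R/4$, use the exchange with $R_0=0$, which shows that the last expectation is at most $n^{-3}$ in absolute value at both $y$ and $y^*$.
Replacing $\delta$ by $\delta^+$ in $\int\delta v$ therefore costs $O(R^dn^{-3})$.
Finally, the series for $v$ gives
\[
\Bigl|\int\delta^+v\Bigr|\le\sum_{j\ge0}\frac{\sqrt{(j+2)!}}{j!}\,\|\delta^+\|_\lambda\|\delta\|_\lambda^j\,\bar H\le C\|\delta^+\|_\lambda\bar H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
For $0<s<1$, put $L_1=s^{1/d}L$ and $L_2=(1-s)^{1/d}L$.
Let $\lambda_s$ equal $\tau f(\cdot/L_1)$ on the first copy of $\R^d$ and $\tau g(\cdot/L_2)$ on the second.
The copies carry the masses $sn$ and $(1-s)n$.
For $s=1$ and $s=0$ we leave one copy empty, which gives the rescaled Poisson samples of $F$ and of $G$.
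As $f$ and $g$ are continuous, the heavier copy always provides a reservoir.
We write $\E_s$ for $\E_{\lambda_s}$ and first show that $\E_1\Phi-\E_0\Phi\to0$.

\emph{The derivative along the path.}
Since $\hat f=\hat g$, we can choose $Z\sim F$ and $Z'\sim G$ such that $f(Z)=g(Z')$, and such that $Z,Z'$ are conditionally independent given this common value.
Put
\[
a=-\tfrac1d\,Z\cdot\nabla\log f(Z),\qquad b=-\tfrac1d\,Z'\cdot\nabla\log g(Z').
\]
Both have finite fourth moments.
Let $x=L_1Z$ in the first copy and $x'=L_2Z'$ in the second, so that $\lambda_s(x)=\lambda_s(x')$.
The path $\lambda_s$ is continuously differentiable in $L^1$, and \eqref{eq:poisson} gives
\[
\frac{\mathrm d}{\mathrm ds}\E_s\Phi=\int u_1\,\partial_s\lambda_s=n\,\E[a\,u_1(x)-b\,u_1(x')].
\]
For every $C^1$ function $h$ with $h(0)=0$, integration by parts yields
\[
\E[a\,h'(f(Z))]=-\frac1d\int z\cdot\nabla(h\circ f)\dd z=\int h\circ f=\int h\circ g=\E[b\,h'(g(Z'))].
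\]
So $a$ and $b$ have the same conditional expectation $\bar a$ given the common value.
By conditional independence, $\E[(b-\bar a)u_1(x)]=\E[(a-\bar a)u_1(x')]=0$.
Consequently,
\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm ds}\E_s\Phi=n\,\E\bigl[(a+b-\bar a)(u_1(x)-u_1(x'))\bigr].
\end{equation}

\emph{The middle of the path.}
Let $N=n\min(s,1-s)$, so that $L_1,L_2\ge cN^{1/d}$.
Put
\[
t=R\max\bigl(\kappa_f(Z)/L_1,\ \kappa_g(Z')/L_2\bigr).
\]
If $t\le1/2$, regularity gives $|\delta|\le t\lambda_s(x)$, $|\delta^+|\le t^2\lambda_s(x)$ and $\lambda_s\ge\lambda_s(x)/2$ on $\Omega$.
Hence $\|\delta\|_{\lambda_s}^2+\|\delta^+\|_{\lambda_s}\le CR^dt^2$.
We use Lemma~\ref{lem:level} when $R^dt^2$ is below a small constant, and $|u_1|\le H$ otherwise.
In both cases,
\[
|u_1(x)-u_1(x')|\le CR^dt^2\,(H(x)+H(x'))+n^{-2}.
\]
By regularity, $(\E t^8)^{1/4}\le CR^2N^{-2/d}$.
By \eqref{eq:bessel}, $\E H(x)^2\le1/(sn)$ and $\E H(x')^2\le1/((1-s)n)$.
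H\"older's inequality with exponents $4,4,2$ in \eqref{eq:derivative} now gives
\[
\Bigl|\frac{\mathrm d}{\mathrm ds}\E_s\Phi\Bigr|\le CnR^{d+2}N^{-1/2-2/d}+\frac Cn.
\]
This is where the dimension enters: for $d\le3$ the exponent $1/2+2/d$ is at least $7/6$.
With $s_0=V/n$, we obtain
\[
|\E_{1-s_0}\Phi-\E_{s_0}\Phi|\le CR^5\int_V^\infty N^{-7/6}\dd N+\frac Cn\le\frac C{\log n}.
\]

\emph{The ends of the path.}
At $s=s_0$, the first copy has mass $V$.
Condition on the marks and on the points of the second copy outside its reservoir.
Lemma~\ref{lem:tame} and Lemma~\ref{lem:taylor}, with $q=1$ and $Y=\emptyset$, show that deleting the first copy changes the expectation of $\Phi$ by $o(1)$.
Now let $s$ decrease from $s_0$ to $0$ on the second copy alone.
The derivative of the expectation is $-n\E[b\,u_1(x')]$, which is $O(\sqrt n)$ by \eqref{eq:bessel}.
As $s_0\sqrt n\to0$, we get $\E_{s_0}\Phi-\E_0\Phi\to0$.
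The other end is symmetric.
All bounds are uniform in $\Phi$, so the theorem holds for Poisson samples.

\emph{Fixed sample size.}
From a Poisson sample with at least $n$ points, delete uniformly chosen points until $n$ remain.
The result is an i.i.d.\ sample.
Deleting points only splits components, so this operation can be carried out on the multiset of shapes alone.
The number of points has the same law under $F$ and $G$, and it is at least $n$ with probability tending to $1/2$.
The distance for i.i.d.\ samples is therefore at most $2+o(1)$ times the distance for Poisson samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equivalence of i) and ii) is contained in Theorem~\ref{thm:expansion}.
Theorem~\ref{thm:tv} gives i)$\Rightarrow$iv), and iv)$\Rightarrow$iii) holds because the ECC is a function of the filtration.
If i) fails, both distances tend to $1$ by Corollary~\ref{cor:lower}.
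\end{proof}

\begin{example}
Let $\phi(u)=c\exp(-1/(1-u))$ for $u<1$ and $\phi(u)=0$ otherwise, where $c$ is a normalizing constant.
In the plane, take $f(z)=\phi(|z|^4)$ and $g(z)=\phi(4(|z|^2-1)^2)$.
For $0<u\le1$, the sets $\{|z|^4<u\}$ and $\{4(|z|^2-1)^2<u\}$ both have area $\pi\sqrt u$, so $\hat f=\hat g$.
The support of $f$ is a disc and that of $g$ is an annulus.
Hence, below the percolation threshold, no procedure can consistently infer the first homology of the support from the filtration.
\end{example}

\begin{example}
The bound on $T$ cannot be raised.
Let $d\in\{2,3\}$, $f(z)=\phi(|z|^2)$ and $g(z)=f(2^{1/d}z)+f(2^{1/d}z-3e_1)$.
These densities are regular and have the same excess mass.
Let $T\|f\|_\infty>\Lambda_c$, and let $p_\infty(\lambda)$ be the percolation probability at intensity $\lambda$.
The set $\{\tau f>\lambda_c\}$ is a ball.
By the law of large numbers for the largest component \cite[Chapter 10]{Pen}, the fraction of points in that component converges in probability under $F$ to $\int f\,p_\infty(\tau f)>0$.
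Applied to each of the two bumps of $g$, the same law gives half this value under $G$.
So the distance in iv) tends to $1$.
\end{example}

\section{Outlook}
Two questions remain open.

First, we have not classified the filtrations up to total variation when $d\ge4$.
Lemma~\ref{lem:corr} suggests that, for smooth densities in the subcritical phase, excess mass and excess energy form a complete invariant for $4\le d\le7$.
It also suggests that equal excess mass implies contiguity when $d=4$.
The path used in Section~\ref{sec:tv} changes the excess energy, so the first statement would need a different argument.

Second, above the percolation threshold we separated two densities by the size of the giant component, which a persistence diagram does not record.
The Euler characteristic test stays inconsistent there, by Theorem~\ref{thm:power}.
We do not know whether, for $d=2,3$, the laws of the persistence diagrams themselves still merge in total variation.

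\end{document}
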